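# Three Points Decide the Universal Approximation Property

Claude

*Autonomous unpublished manuscript*

### Characterization, Representation, Classification, and Rates

**Abstract.** Testable criteria for universal approximation presuppose that an architecture can perform certain operations, usually linear ones. We remove this presupposition. For networks wired from an arbitrary family of $C^2$ real gates and trainable constants, we prove that the universal approximation property holds on some interval if and only if, on some interval, the networks can fit any three data points. Every such architecture simulates arithmetic circuits in fixed coordinates. If its gates are smooth, it therefore approximates $C^s$ functions of $m$ variables with $O(\epsilon^{-m/s}\log\epsilon^{-1})$ gates, so universality alone forces near-optimal rates. When biases are trainable, the test becomes an analogue of Post's criterion for Boolean circuits: universality fails exactly when the gates are all univariate, all affine, all non-decreasing, or all non-expansive. With trainable signs, this classification extends to piecewise smooth gates such as ReLU and max-pooling. Universality on the whole real line requires exactly two further univariate conditions. The three-point test becomes false with two points, with Lipschitz gates, or with vector-valued wires.

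## 1. Introduction

Which elementary functions generate all others under composition? Post [21] answered this question for Boolean functions, and Rosenberg [22] answered it on every finite set. Over the reals, one asks for density. Stone's theorems [23] reduce density to a condition on pairs of points, for families that are already algebras or lattices.

Neural network theory has extended this picture while keeping its linear part. Shallow networks are universal exactly when their activation is not a polynomial [2, 16]. When compositions are allowed, linear operations and one non-affine function suffice [4, 15, 8], and under a mild regularity condition they suffice at bounded width [11]. Ismailov [9, 10] reduced the linear operations to addition and finitely many fixed affine maps. Kratsios, Brugiapaglia, Kim, Cousins, and Sáez de Ocáriz Borde [14] showed that a definable feed-forward model satisfying a parallelization condition is universal exactly when it contains a non-affine nonlinearity, and they compiled circuits into such models. These arguments combine a nonlinearity with linear operations supplied by the architecture. They do not decide universality when those operations are missing, as happens with frozen weights, restricted connections, or analog components.

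Kratsios [12] proposed studying the universal approximation property (UAP) itself, independently of any particular architecture. His characterization is very general, but its certificates are dense orbits, which are as hard to exhibit as density itself. We give a finite test that applies to every smooth architecture whose components can be wired together freely. Two ideas of [12] guide the proof. Depth is treated as a dynamical system, and universal approximators are represented as transformations of one standard model. Here the relevant dynamics takes place near a single fixed point, and the linear operations are extracted from it.

Section 2 fixes the definitions. Section 3 states the three-point characterization, the representation by arithmetic circuits, the classification of obstructions, and the passage from an interval to the whole line. Section 4 derives approximation rates, an exact universality threshold for networks with one frozen weight vector, and stability under perturbation of the gates. It also examines the sharpness of the hypotheses. The proofs are in the appendices.

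Some of our devices are borrowed. Multiplication through a second-order Taylor term appears in [15, 17, 11]. Rescaling at a hyperbolic fixed point is standard in the study of groups of one-dimensional diffeomorphisms [19, 20]. To our knowledge, it is new that three-point interpolation alone forces both devices to be available. For flow-based models, by comparison, interpolation and approximation do not imply one another in general [1].

## 2. Background and Preliminaries

### Gates and Networks

A *gate* is a continuous function $g:\mathbb R^k\to\mathbb R$, for some $k\ge1$. Let $\mathscr G$ be any set of gates. A *network* is a finite directed acyclic graph with one output node. Its sources carry input variables or real constants, and its other nodes apply gates from $\mathscr G$. Its *size* is the number of gate nodes. We write $\mathcal N_m$ for the set of functions $\mathbb R^m\to\mathbb R$ computed by networks, and we call these functions networks too. They include the coordinates and the constants, and they are closed under composition.

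This is an architecture in the sense of [12, Definition 1]. A component with trainable parameters is a family of gates. A component with several outputs, such as softmax, contributes one gate per output. Neither addition nor scalar multiplication is assumed.

A gate is *piecewise $C^2$* if finitely many hyperplanes cut its domain into cells, on the closure of each of which it agrees with a $C^2$ function. Examples are ReLU, leaky ReLU, ELU, and $\max$. The property is inherited by restrictions to affine subspaces.

**Notational conventions.** Intervals are open and non-empty unless stated otherwise. We write $f^n$ for the $n$-fold iterate of $f$, and $\bullet$ for componentwise application.

### Dynamical Background

A network $f$ is *based at* $p\in\mathbb R$ if $f(p,\dots,p)=p$ and $f$ is $C^2$ near $(p,\dots,p)$. If it is univariate, its *gain* is $f'(p)$. We use the following classical result; see [20, Theorem 3.6.2] and, for the analytic case, [18, §8].

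**Linearization theorem (Koenigs, Sternberg).** *Let $f$ be $C^k$ with $2\le k\le\infty$, or real-analytic, near $0$. Suppose $f(0)=0$ and $0<f'(0)\ne1$. Then there is a local diffeomorphism $\Phi$ of the same class with $\Phi(0)=0$, $\Phi'(0)=1$, and $f(\Phi(s))=\Phi(f'(0)s)$ near $0$.*

### Approximation Background

**Definition 1 (UAP on an interval).** $\mathscr G$ has the *UAP on the interval $I$* if, for every $m$ and every compact $K\subset I^m$, each continuous $F:K\to I$ is a uniform limit on $K$ of elements of $\mathcal N_m$. It has the *local UAP* if it has the UAP on some interval.

The UAP on $\mathbb R$ is the usual density in $C(\mathbb R^m)$ for every $m$. The local UAP gives this density as soon as inputs and outputs are affinely normalized into $I$. The normalization depends on the ranges of the data and not on the accuracy.

**Definition 2 (Three-point test).** $\mathscr G$ *passes the three-point test on $I$* if, for all distinct $z_1,z_2,z_3\in I^2$ and all $y_1,y_2,y_3\in I$, some $f\in\mathcal N_2$ satisfies $f(z_i)=y_i$ for $i=1,2,3$.

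Taking the points on a horizontal line shows that univariate data on at most three points of $I$ can then be fitted as well.

**Definition 3 (Arithmetic point).** A point $p$ is *arithmetic* if there are networks $A\in\mathcal N_2$ and $Q,L_\lambda\in\mathcal N_1$ ($\lambda\in\mathbb R$), all based at $p$, such that
$$\nabla A(p,p)=(1,1),\qquad L_\lambda'(p)=\lambda,\qquad Q'(p)=0,\quad Q''(p)=2 .$$

An *arithmetic circuit* is a network over the gates $x+y$, $x-y$, and $xy$. Its *depth* is the largest number of gates on a directed path.

## 3. Main Results

The first result identifies universality with a finite interpolation property, and also with a condition at a single fixed point.

**Theorem 1 (Characterization: The Three-Point Test).** *For any set $\mathscr G$ of $C^2$ gates, the following are equivalent.*

*(i) $\mathscr G$ has the UAP on some interval.*

*(ii) $\mathscr G$ passes the three-point test on some interval.*

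*(iii) There is a point $p$ at which the following networks are based:*

- *(a) some $h\in\mathcal N_2$ with $\partial_1h(p,p)\neq0$ and $\partial_2h(p,p)\ne0$;*
- *(b) some $u\in\mathcal N_1$ with $u'(p)<-1$;*
- *(c) some $f_1,f_2\in\mathcal N_1$ that commute on no neighborhood of $p$.*

*(iv) There is an arithmetic point $p$.*

*In cases (iii) and (iv), the UAP holds on an interval containing $p$. If the test is passed on $I$, then such points $p$ are dense in $I$.*

In [12, Theorem 3], universal approximators are represented as transformed feed-forward networks through abstract homeomorphisms of function spaces. In our setting, the transformation can be taken to be a fixed pair of changes of variable on the line, and its cost can be bounded.

**Theorem 2 (Representation: Transformed Arithmetic Circuits).** *Let $\mathscr G$ be a set of gates with an arithmetic point $p$. There are $r,C>0$ and $C^2$-diffeomorphisms $\Psi,\Phi$ from $[-r,r]$ onto neighborhoods of $p$, with $\Psi(0)=\Phi(0)=p$, for which the following holds.*

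*Let an arithmetic circuit of size $S$ and depth $D\ge1$ compute a polynomial $P$ in $m$ variables. Let $K\subseteq[-r,r]^m$ be compact. Suppose that, on $K$, we have $|P|\le r/2$ and every node has modulus at most $B$, where $B\ge2$. Then there are networks $f_n\in\mathcal N_m$ of size at most $C(S+m)n$ such that:*

*(i) $E_n\triangleq\sup_{s\in K}|f_n(\Psi\bullet s)-\Phi(P(s))|\to0$ as $n\to\infty$.*

*(ii) If the gates are $C^3$ and $0<\epsilon<1$, then $E_n\le\epsilon$ for all $n\ge C(D\log B+\log\epsilon^{-1})$.*

*(iii) A constant $c$ of the circuit enters $f_n$ only as the constant $p+2^{-n}c$.*

*If the gates are $C^k$ with $k\ge2$, or real-analytic, then $\Psi$ and $\Phi$ may be taken of the same class.*

Most architectures have trainable biases. For them, universality can be read from the gates one at a time.

**Theorem 3 (Classification: The Four Obstructions).** *Let $\mathscr G$ contain all translations $x\mapsto x+b$. Assume either that all gates are $C^2$, or that all gates are piecewise $C^2$ and $\mathscr G$ contains $x\mapsto-x$. Then $\mathscr G$ has the local UAP if and only if it is contained in none of the following classes:*

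1. *functions that depend on at most one variable;*
2. *affine functions;*
3. *functions that are non-decreasing in every variable;*
4. *functions that are $1$-Lipschitz for the maximum norm.*

On the whole line, signals must also be carried into and out of the interval where the computation takes place. The next two conditions play the roles of the feature and readout maps of [13].

**Theorem 4 (Characterization: Universality on the Whole Line).** *A set of $C^2$ gates has the UAP on $\mathbb R$ if and only if it passes the three-point test on $\mathbb R$ and, for every interval $I$ and all $R,\epsilon>0$, the following hold.*

*(Attenuation) Some $f\in\mathcal N_1$ satisfies $f([-R,R])\subset I$ and $f(0)\ne f(1)$.*

*(Amplification) There are $f\in\mathcal N_1$ and a continuous $\gamma:[-R,R]\to I$ with $|f(\gamma(y))-y|<\epsilon$ for all $y\in[-R,R]$.*

*None of these three conditions follows from the other two.*

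## 4. Applications

### 4.1 Universality Forces Near-Optimal Rates

Density is a qualitative property, but for smooth gates it has quantitative consequences.

**Corollary 1 (Rates for Every Universal Architecture).** *Let $s\ge1$ be an integer, and let $\mathscr G$ be a set of $C^{\max\{3,s\}}$ gates with the local UAP. There is a non-degenerate compact interval $J$ such that the following hold for every $m$, as $\epsilon\to0$.*

*(i) Every $F:J^m\to J$ in a given bounded subset of $C^s(J^m)$ is uniformly within $\epsilon$ of a network of size $O(\epsilon^{-m/s}\log\epsilon^{-1})$. Only the constants of the network depend on $F$, and they do so continuously.*

*(ii) If the gates are real-analytic, then every $F:J^m\to J$ that is real-analytic near $J^m$ is uniformly within $\epsilon$ of a network of size $O(\log^{m+1}\epsilon^{-1})$.*

The bound in (i) is the one Yarotsky [25] proved for fully trainable ReLU networks. It is optimal up to the logarithm among methods that select their parameters continuously, since such methods need at least a constant times $\epsilon^{-m/s}$ parameters on a $C^s$ ball [5]. Part (ii) is a counterpart of the Solovay–Kitaev theorem [3]: on its working interval, a universal set of analytic gates emulates any other analytic gate at polylogarithmic cost.

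### 4.2 Networks with One Frozen Weight Vector

Sparse layers that are not trained appear in [12, Section 4], in front of a fully trainable network. Theorem 3 determines what happens when every neuron is sparse and frozen.

**Corollary 2 (Exact Threshold for Frozen Weights).** *Fix $w\in\mathbb R^k$ and a $C^2$ activation $\sigma$. Let $\mathscr G$ consist of $x\mapsto\sigma(w\cdot x)$ and the translations. Then $\mathscr G$ has the local UAP if and only if $\sigma$ is not affine, $w$ has at least two non-zero entries, $w_i\sigma'(t)<0$ for some $i$ and $t$, and*
$$\|w\|_1\operatorname{Lip}(\sigma)>1 .$$
*If $x\mapsto-x$ is added to $\mathscr G$, the same holds for piecewise $C^2$ activations, with the sign condition omitted.*

For instance, networks of neurons $\tanh(c(x-y))$, with $c$ frozen and only biases trained, have the local UAP exactly when $|c|>\frac12$. The bias-only universality theorem of [24] draws on many different random weight vectors. Here there is only one.

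Theorem 1 applies even without biases.

**Example 1 (A Single Gate).** Let $\mathscr G=\{g\}$ with $g(x,y)=3/(1+x^2+y^2)$. This gate is based at $1$, where both partial derivatives equal $-\frac23$. The network $f_1(x)=g(x,x)$ has gain $-\frac43$. With $f_2(x)=g(x,1)$, we have $f_1(f_2(0))=\frac6{11}$ and $f_2(f_1(0))=\frac3{11}$. By analyticity, $f_1$ and $f_2$ commute on no interval. Hence Theorem 1 (iii) holds, and this one gate attains the rates of Corollary 1.

### 4.3 Interpolation and Stability

**Corollary 3 (Three Points Imply Any Number of Points).** *If $C^2$ gates pass the three-point test on $\mathbb R$, then for every $m$ their networks fit every finite data set in $\mathbb R^m\times\mathbb R$ with distinct inputs.*

**Corollary 4 (The Local UAP Is Stable).** *Let a set of $C^2$ gates have the local UAP. Then it contains gates $g_1,\dots,g_N$, and there are $R,\eta>0$, with the following property. Any $C^2$ gates $\tilde g_1,\dots,\tilde g_N$ such that $\tilde g_i-g_i$ has $C^2$ norm less than $\eta$ on the ball of radius $R$ also have the local UAP.*

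### 4.4 Sharpness

**Example 2 (Two Points; Vector-Valued Wires).** Affine gates fit any two points, attenuate, and amplify. They have the UAP on no interval. If wires carry values in $\mathbb R^2=\mathbb C$, then complex polynomial gates fit every finite data set, yet on open sets they approximate only holomorphic functions.

**Example 3 (Attenuation Is Needed).** Take as gates $x+y$ and all non-constant monic univariate polynomials. Any three points are separated by $x+ny$ for some integer $n\ge0$, and a monic cubic then fits any three values. Amplification holds through $(x-c)^3+L(x-c)$, with $c\in I$ and $L$ large.

Every non-constant element of $\mathcal N_1$, however, is a polynomial whose leading coefficient is a positive integer. By Chebyshev's theorem, its oscillation on $[-2,2]$ is at least $4$. So attenuation fails. This is the obstruction known from approximation by integer polynomials [7]. With Corollary 3, it shows that no finite interpolation test can characterize the UAP on all of $\mathbb R$.

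**Example 4 (Amplification Is Needed).** Let $W(t)=t^3-t$, and take all gates $W\circ P$ with $P$ a polynomial. Since $W$ is onto, the three-point test and attenuation hold. Suppose a network is within $\frac14$ of $2x$ on $[-1,1]$. It has the form $W\circ z$, with $z$ continuous, $z(-1)<-1$, and $z(1)>1$. Thus $z$ visits $-\frac12$ and later $\frac12$, so the network falls from $\frac38$ to $-\frac38$. This is a contradiction, so the UAP on $\mathbb R$ fails.

**Example 5 (Lipschitz Gates Do Not Suffice).** Let $E$ be a $1$-periodic measurable set having positive but not full measure in every interval. Then
$$W(t)\triangleq\int_0^t\big(1_E-|E\cap[0,1]|\big)$$
is periodic, Lipschitz, and monotone on no interval. Take as gates all $W\circ P$ with $P$ a polynomial, together with the maps $x\mapsto\pm x+b$. These locally Lipschitz gates pass the three-point test on the interior of $W(\mathbb R)$, and they avoid the four classes of Theorem 3.

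Suppose a network is within $\epsilon<(d-c)/4$ of $(x+y)/2$ on $[c,d]^2$. It depends on both variables, so on the diagonal it has the form $\pm W(z(x))+b$ with $z$ continuous. Since $W$ is Lipschitz, $|z(d)-z(c)|\ge\ell$ for some $\ell>0$ depending only on $d-c$. By periodicity, there is $\kappa>0$ such that $W$ both rises and falls by at least $\kappa$ within every interval of length $\ell$. The network therefore falls by $\kappa$ somewhere along the diagonal, which forces $\epsilon\ge\kappa/2$. So the local UAP fails.

## 5. Conclusion

For smooth gates with scalar wires, the ability to fit three points already yields the arithmetic needed for universal approximation on an interval, at a near-optimal rate. With trainable biases, the only obstructions are four elementary properties of the gates. On the whole line, attenuation and amplification are the only further requirements.

We have not determined whether the three-point test remains valid for $C^1$ gates, or for piecewise smooth gates without biases and signs. Example 5 shows that it fails for Lipschitz gates.

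## References

[1] J. Cheng, Q. Li, T. Lin, and Z. Shen. Interpolation, approximation and controllability of deep neural networks. arXiv:2309.06015.

[2] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.

[3] C. Dawson and M. Nielsen. The Solovay–Kitaev algorithm. *Quantum Inf. Comput.* 6, 2006.

[4] K. de Leeuw and Y. Katznelson. Functions that operate on non-self-adjoint algebras. *J. Analyse Math.* 11, 1963.

[5] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[6] R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] M. Fekete. Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. *Math. Z.* 17, 1923.

[8] A. Gorban. Approximation of continuous functions of several variables by an arbitrary nonlinear continuous function of one variable, linear functions, and their superpositions. *Appl. Math. Lett.* 11, 1998.

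[9] V. Ismailov. Two fixed functions can approximate any continuous function using only addition and composition. arXiv:2605.26550.

[10] V. Ismailov. Necessary and sufficient conditions for universality of Kolmogorov–Arnold networks. arXiv:2604.23765.

[11] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

[12] A. Kratsios. The universal approximation property. arXiv:1910.03344.

[13] A. Kratsios and E. Bilokopytov. Non-Euclidean universal approximation. arXiv:2006.02341.

[14] A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705.

[15] V. Kreinovich. Arbitrary nonlinearity is sufficient to represent all functions by neural networks: a theorem. *Neural Networks* 4, 1991.

[16] M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

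[17] H. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.

[18] J. Milnor. *Dynamics in One Complex Variable*, 3rd ed. Princeton University Press, 2006.

[19] I. Nakai. Separatrices for non solvable dynamics on $(\mathbb C,0)$. *Ann. Inst. Fourier* 44, 1994.

[20] A. Navas. *Groups of Circle Diffeomorphisms*. University of Chicago Press, 2011.

[21] E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[22] I. Rosenberg. Über die funktionale Vollständigkeit in den mehrwertigen Logiken. *Rozpravy Československé Akad. Věd* 80, 1970.

[23] M. Stone. The generalized Weierstrass approximation theorem. *Math. Mag.* 21, 1948.

[24] E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957.

[25] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

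## Appendix A. Proofs of Main Results

Throughout, (a) and (b) refer to the conditions of Theorem 1 (iii).

### A.1 The Three-Point Test

**Lemma 1.** *If $\mathscr G$ has the UAP on $I$, then its networks fit every finite data set $(z_i,y_i)_{i\le N}$ in $I^m\times I$ with distinct $z_i$.*

*Proof.* Choose $\eta>0$ such that $T\triangleq\prod_i[y_i-\eta,y_i+\eta]\subset I^N$. On $\{z_1,\dots,z_N\}\times T$, approximate $(z_i,t)\mapsto t_i$ within $\eta$ by some $f\in\mathcal N_{m+N}$. The continuous map $t\mapsto(y_i+t_i-f(z_i,t))_{i\le N}$ sends $T$ into itself. By Brouwer's theorem it has a fixed point $t$, and $f(\cdot,t)$ fits the data. ∎

**Lemma 2.** *Let $g:\mathbb R^2\to\mathbb R$ be $C^1$, let $I$ be an interval, and let $O\triangleq I^2\cap g^{-1}(I)$. If neither partial derivative of $g$ vanishes identically on $O$, then both are non-zero at some point of $O$.*

*Proof.* Suppose not. Then $g$ is independent of $y$ near every point of $O$ where $\partial_1g\ne0$. Let $(x_1,y_1)$ be such a point. The set of $y\in I$ with
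$$g(x_1,y)=g(x_1,y_1)\quad\text{and}\quad\partial_1g(x_1,y)=\partial_1g(x_1,y_1)$$
is open and closed in $I$. Hence $\{x_1\}\times I\subset O$, and $\partial_1g\neq0$ on this segment. Symmetrically, $\partial_2g\ne0$ on some segment $I\times\{y_2\}\subset O$. The point $(x_1,y_2)$ gives a contradiction. ∎

**Moving a network to the base point.** Suppose the gates are $C^2$ and $h$ satisfies (a) at $p$. Write $(a,b)\triangleq\nabla h(p,p)$. By the implicit function theorem, there are an interval $J\ni p$ and $C^2$ functions $t_1,t_2$ on $J$, with $t_i(p)=p$, such that the networks
$$\tau_x\triangleq h(\cdot,t_1(x)),\qquad\rho_z\triangleq h(\cdot,t_2(z))$$
satisfy $\tau_x(p)=x$ and $\rho_z(z)=p$ for $x,z\in J$. The functions $\alpha(x)\triangleq\tau_x'(p)$ and $\beta(z)\triangleq\rho_z'(z)$ are continuous and equal $a$ at $p$. Shrink $J$ so that both have the sign of $a$ and modulus at least $|a|/2$. For $f\in\mathcal N_1$ and $x\in J\cap f^{-1}(J)$, the network
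$$f_{[x]}\triangleq\rho_{f(x)}\circ f\circ\tau_x\quad\text{is based at }p\text{ and has gain}\quad\beta(f(x))\,f'(x)\,\alpha(x).\tag{1}$$

**Lemma 3.** *If $C^2$ gates pass the three-point test on $I$, then (a) and (b) hold at some $p\in I$.*

*Proof.* Choose $c\ne d$ in $I$ and $g\in\mathcal N_2$ with $g(c,c)=c$ and $g(d,c)=g(c,d)=d$. Let $O=I^2\cap g^{-1}(I)$. If $\partial_1g$ vanished on $O$, then $\{x\in I:g(x,c)=c\}$ would be open and closed in $I$, which is false. The same applies to $\partial_2g$. By Lemma 2, the open set $O'\subseteq O$ on which both partial derivatives are non-zero is non-empty.

Write $x\to z$ if some $f\in\mathcal N_1$ has $f(x)=z$ and $f'(x)\ne0$. This relation is transitive. The map $(x,y)\mapsto(x,g(x,y))$ is a local diffeomorphism on $O'$, so the image of $O'$ contains a product of intervals $U\times V\subseteq I^2$. The networks $g(\cdot,y)$ show that
$$x\to z\qquad\text{for all }x\in U,\ z\in V.\tag{2}$$

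Let $E$ be the set of $q\in I$ such that $z\to q$ for some $z\in V$. By interpolation and the intermediate value theorem, each compact subinterval of $I$ lies in $f(V)$ for some $f\in\mathcal N_1$. The critical values of $f$ form a null set by Sard's theorem. Hence $E$ has full measure in $I$.

Choose $q\in E\cap U$ and $p\in V$ with $p\to q$, witnessed by $f$. By (2), $p\to z$ for every $z\in V$, and therefore for every $z\in E$. Let $V_1\subseteq V$ be an interval around $p$ on which $f'\neq0$ and $f$ takes values in $U$. By (2) again, $z\to p$ for every $z\in V_1$. The open set $O'\cap g^{-1}(V_1)$ is non-empty, so it contains a point $(x,y)\in E^2$. Composing $g$ with witnesses of $p\to x$, $p\to y$, and $g(x,y)\to p$ gives a network $h$ satisfying (a).

For (b), take $J$ as in (1), and now fix $c<d$ in $I\cap J$. For $0<\eta<d-c$, choose $f\in\mathcal N_1$ with $f(c)=d$ and $f(c+\eta)=c$. Let $x_2$ be the first point of $[c,c+\eta]$ where $f=c$, and let $x_1$ be the last earlier point where $f=d$. The mean value theorem gives $x\in(x_1,x_2)$ with $f'(x)\le-(d-c)/\eta$, and $f(x)\in[c,d]$. By (1), the gain of $f_{[x]}$ is at most $-a^2(d-c)/(4\eta)$. This is less than $-1$ for small $\eta$. ∎

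The networks could still be affine in a hidden coordinate. Call $\mathscr G$ *flat at $p$* if there is a $C^1$-diffeomorphism $\chi$ from an interval $J\ni p$ onto an interval such that, for every $f\in\mathcal N_1$, the map $\chi\circ f\circ\chi^{-1}$ is locally affine on its domain $\chi(J\cap f^{-1}(J))$.

Flatness does not visibly contradict the three-point test, because an interpolating network may leave $J$ and return. The next lemma rules this out.

**Lemma 4.** *Suppose $C^2$ gates pass the three-point test on $I$, and (a) and (b) hold at $p\in I$. Then they are not flat at $p$.*

*Proof.* Suppose they are flat, and normalize $\chi(p)=0$. Put $\lambda=u'(p)$ and $(a,b)=\nabla h(p,p)$. Near $0$, the map $\chi\circ u\circ\chi^{-1}$ is multiplication by $\lambda$. Shrink $J$ so that $\chi(J)=(-r,r)$ and $u(\chi^{-1}(s/\lambda))=\chi^{-1}(s)$ for $|s|<r$. Then
$$\Theta(s)\triangleq u^n\big(\chi^{-1}(\lambda^{-n}s)\big),\qquad|s|<|\lambda|^nr,$$
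is independent of $n$ and extends $\chi^{-1}$ continuously to $\mathbb R$. Flatness, applied to $f\circ u^n$, shows that for every $f\in\mathcal N_1$,
$$\chi\circ f\circ\Theta\ \text{ is locally affine on }\{s:f(\Theta(s))\in J\}.\tag{3}$$

Consider $H(s,t)\triangleq\chi(h(\Theta(s),\Theta(t)))$ on the open set $\Omega\subseteq\mathbb R^2$ where it is defined. By (3), on each open rectangle in $\Omega$ it is affine in each variable separately. It therefore has the form $c_0+c_1s+c_2t+c_3st$ there, and in particular it is real-analytic. Near the origin, $(c_0,c_1,c_2)=(0,a,b)$. Moreover $c_3=0$, by (3) applied to $x\mapsto h(x,x)$. Thus $H=as+bt$ on the component $\Omega_0$ of $\Omega$ containing the origin.

The set $\Omega_0$ is open in the strip $\Sigma\triangleq\{|as+bt|<r\}$. It is also closed in $\Sigma$, because the identity $h(\Theta(s),\Theta(t))=\chi^{-1}(as+bt)$ passes to limits in $\Sigma$. Hence $\Omega_0=\Sigma$. Consequently, for every $s_0\in\mathbb R$, the network $k_{s_0}\triangleq h(\cdot,\Theta(-as_0/b))$ satisfies
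$$\chi\big(k_{s_0}(\Theta(s))\big)=a(s-s_0)\qquad\text{for }s\text{ near }s_0.\tag{4}$$
So $\Theta$ is locally injective. It is therefore a homeomorphism of $\mathbb R$ onto an interval $X\ni p$.

Now let $f\in\mathcal N_1$ fix $p$. The map $\tilde f\triangleq\Theta^{-1}\circ f\circ\Theta$ has an open domain containing $0$. If $\tilde f(s_1)=s_0$, then (4) gives
$$\tilde f(s)=s_0+a^{-1}\chi\big(k_{s_0}(f(\Theta(s)))\big)\qquad\text{for }s\text{ near }s_1 .$$
By (3), $\tilde f$ is locally affine. Thus $f(\Theta(s))=\Theta(\mu s)$, for some $\mu$, on the component of the domain containing $0$. This identity passes to limits, so that component is closed and equals $\mathbb R$. Hence $f$ is monotone on $X$.

But the three-point test gives $p<x_1<x_2$ in $X\cap I$ and a network with $f(p)=f(x_2)=p\ne f(x_1)$. This is a contradiction. ∎

**Lemma 5.** *Let $\mathscr G$ be any set of gates satisfying (a) and (b) at $p$. Suppose the set $\Lambda$ of gains of networks based at $p$ contains an interval. Then either $p$ is arithmetic, or there is $\gamma\in\mathbb R$ such that*
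$$f''(p)=\gamma\big(f'(p)^2-f'(p)\big)\qquad\text{for every }f\in\mathcal N_1\text{ based at }p.\tag{5}$$

*Proof.* Write $(a,b)=\nabla h(p,p)$. The set $\Lambda$ is closed under products and contains $0$, $a$, $b$, and $u'(p)$. If $\lambda,\mu\in\Lambda$, then substituting networks with gains $b\lambda$ and $a\mu$ into $h$ gives $ab(\lambda+\mu)\in\Lambda$. By induction, $(ab)^n$ times any sum of at most $2^n$ elements of $\Lambda$ lies in $\Lambda$.

Since $u'(p)<0$, the set $\Lambda$ contains intervals $I_+\subset(0,\infty)$ and $I_-\subset(-\infty,0)$. Choosing a rational number in each gives positive integers $j,k$ with $0\in jI_++kI_-$. So $\Lambda$ contains a neighborhood of $0$. Multiplying by powers of $u'(p)$ yields $\Lambda=\mathbb R$. This provides the networks $L_\lambda$, and also $A(x,y)\triangleq h(L_{1/a}(x),L_{1/b}(y))$.

If some based $f$ has $f'(p)=0\ne f''(p)$, then $Q\triangleq L_{2/f''(p)}\circ f$ shows that $p$ is arithmetic. Suppose there is no such network. For a based $f$ with gain $\lambda$, the network $x\mapsto A(f(x),L_{-\lambda}(x))$ has gain $0$, so its second derivative at $p$ vanishes. That derivative is $f''(p)$ plus a term depending only on $\lambda$. Hence $f''(p)=\kappa(\lambda)$ for some function $\kappa$. The chain rule for $L_\lambda\circ L_2$ and $L_2\circ L_\lambda$ gives
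$$4\kappa(\lambda)+\lambda\kappa(2)=\kappa(2\lambda)=\lambda^2\kappa(2)+2\kappa(\lambda).$$
This is (5) with $\gamma=\kappa(2)/2$. ∎

**Lemma 6.** *If $C^2$ gates satisfy (a) and (b) at $p$ and are not flat at $p$, then $p$ is arithmetic.*

*Proof.* Use the notation of (1). Suppose first that $\Lambda$ contains no interval. Then, for each $f\in\mathcal N_1$, the continuous function $x\mapsto\beta(f(x))f'(x)\alpha(x)$ is locally constant. Taking $f$ to be the identity shows that $\alpha\beta$ is a non-zero constant on $J$. Hence $f'(x)\alpha(x)/\alpha(f(x))$ is locally constant. If $\chi'=1/\alpha$, this expression is the derivative of $\chi\circ f\circ\chi^{-1}$ at $\chi(x)$. So the gates are flat, a contradiction.

By Lemma 5, it remains to exclude (5). Put $\alpha_2(x)=\tau_x''(p)$ and $\beta_2(z)=\rho_z''(z)$. These functions are continuous. For the network $f_{[x]}$, equation (5) reads
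$$\beta_2\alpha^2f'^2+\beta(\alpha^2f''+\alpha_2f')=\gamma(\beta^2\alpha^2f'^2-\beta\alpha f'),$$
where $\beta$ and $\beta_2$ are evaluated at $f(x)$, and everything else at $x$. Dividing by $\beta\alpha^2$ gives
$$f''(x)=\Gamma(x)f'(x)-\tilde\Gamma(f(x))f'(x)^2,$$
where $\Gamma=-\gamma/\alpha-\alpha_2/\alpha^2$ and $\tilde\Gamma=\beta_2/\beta-\gamma\beta$ do not depend on $f$. The identity network gives $\Gamma=\tilde\Gamma$. Now take $\chi'=\exp\int\Gamma$. Then
$$\frac{d}{dx}\,\frac{\chi'(f(x))f'(x)}{\chi'(x)}=\frac{\chi'(f(x))}{\chi'(x)}\Big(f''(x)+\Gamma(f(x))f'(x)^2-\Gamma(x)f'(x)\Big)=0 .$$
The gates are again flat, a contradiction. ∎

*Proof of Theorem 1.* Lemma 1 gives (i)⇒(ii). Lemmas 3, 4, and 6 give (ii)⇒(iv), with $p$ in the interval of the test. The test is inherited by subintervals, so these points are dense in that interval.

If (iv) holds, then (iii) holds with $h=A$, $u=L_{-2}$, $f_1=Q$, and $f_2=L_2$. Indeed, $(Q\circ L_2)''(p)=8$ while $(L_2\circ Q)''(p)=4$. Conversely, if the gates are flat at $p$, then all univariate networks based at $p$ are locally linear in one chart, and so they commute near $p$. Thus (iii)⇒(iv) by Lemma 6.

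For (iv)⇒(i), we use Theorem 2, whose proof below is independent of Theorem 1. Let $I$ be an interval with $p\in I\subset\Psi([-r,r])\cap\Phi([-r/4,r/4])$. Given a compact $K\subset I^m$ and a continuous $F:K\to I$, approximate $s\mapsto\Phi^{-1}(F(\Psi\bullet s))$ by a polynomial, with error less than $r/4$ and otherwise as small as desired. Then apply Theorem 2 (i). ∎

### A.2 The Representation

*Proof of Theorem 2.* Conjugating all gates by a translation, assume $p=0$. Put $u=L_2$ and $v=L_{1/2}$. The linearization theorem gives $r>0$ and diffeomorphisms $\Phi,\Psi$ of the stated regularity, both of the form $s+O(s^2)$, such that
$$u(\Phi(s/2))=\Phi(s),\qquad v(\Psi(s))=\Psi(s/2)\qquad(|s|\le r).$$
Let $\delta=2^{-n}$. Implied constants below depend only on $A$, $Q$, and finitely many $L_\lambda$. For large $n$, $|s|\le r$, and $|y|\le3r/4$,
$$v^n(\Psi(s))=\Psi(\delta s)=\delta\big(s+O(\delta)\big),\tag{6}$$
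$$u^n(\delta y)=\Phi\big(\delta^{-1}\Phi^{-1}(\delta y)\big)=\Phi\big(y+O(\delta y^2)\big).\tag{7}$$

Define the networks
$$A^+\triangleq A,\qquad A^-(x,y)\triangleq A(x,L_{-1}(y)),\qquad M\triangleq L_{1/4}\circ A^-(Q\circ A^+,\,Q\circ A^-).$$
Then $A^\pm(x,y)=x\pm y+O(x^2+y^2)$ and $M(x,y)=xy+o(x^2+y^2)$. For $C^3$ gates, the last remainder is $O(|x|^3+|y|^3)$.

Let $|x|,|y|\le2B$, and let $B^2\delta$ be smaller than a suitable constant. Then
$$A^\pm(\delta x,\delta y)=\delta\big(x\pm y+O(B^2\delta)\big).\tag{8}$$
Also $M(\delta x,\delta y)=\delta^2(xy+\theta)$, where $\theta=O(B^2)$ and $\theta\to0$ uniformly as $n\to\infty$. For $C^3$ gates, $\theta=O(B^3\delta)$. Applying (7) with $\delta(xy+\theta)$ in place of $y$ gives
$$u^n\big(M(\delta x,\delta y)\big)=\delta\big(xy+\theta+O(B^4\delta)\big).\tag{9}$$

Build $f_n$ from the circuit as follows.

- Pass each input through $v^n$.
- Replace each constant $c$ by $\delta c$.
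- Replace sums, differences, and products by $A^+$, $A^-$, and $u^n\circ M$, respectively.
- Pass the output through $u^n$.

The size bound and (iii) are immediate.

Let $\eta_n\ge\delta$ bound the error terms inside the parentheses of (6), (8), and (9). We may take $\eta_n\to0$, and $\eta_n=O(B^4\delta)$ for $C^3$ gates. Let $e_j$ be the largest difference, over $s\in K$ and circuit nodes of depth at most $j$, between the value of the node and $\delta^{-1}$ times the corresponding signal of $f_n$ at $\Psi\bullet s$. Then $e_0\le\eta_n$. As long as $e_{j-1}\le1$,
$$e_j\le(2B+1)e_{j-1}+\eta_n .$$
So if $(3B)^D\eta_n\le\min\{1,r/4\}$, induction gives $e_D\le(3B)^D\eta_n$. Equation (7) then applies at the output and yields $E_n=O((3B)^D\eta_n)$. This proves (i) and (ii). ∎

### A.3 The Four Obstructions

Piecewise affine gates have no arithmetic point. For them, a distorted maximum takes its place.

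**Lemma 7.** *Let $\mathscr G$ contain the maps $x\mapsto\pm x+b$. Suppose some $\xi\in\mathcal N_1$ based at $0$ has gain greater than $1$. Suppose also that some $\mu\in\mathcal N_2$ equals $\max\{u(x),v(y)\}$ near the origin, where $u,v$ are $C^1$ functions vanishing at $0$ with $u'(0),v'(0)>0$. Then $\mathscr G$ has the local UAP.*

*Proof.* Replacing $\mu$ by $\xi^n\circ\mu$, assume $u'(0),v'(0)>1$. Choose $r>0$ so that the formula for $\mu$ holds on $[-r,r]^2$ and $u',v',\xi'>1$ on $[-r,r]$. Call a self-map of $[-r,r]$ *admissible* if it is strictly increasing, $1$-Lipschitz, and fixes $0$. The inverses of $u$, $v$, and $\xi$ are admissible.

Let $T(t_1,\dots,t_N)$ be an expression in $\max$ and $\min$ in which each variable occurs once. We claim that there are a network $f_T$ and admissible maps $\iota_i$ with
$$f_T(\iota_1(t_1),\dots,\iota_N(t_N))=T(t)\qquad\text{for }t\in[-r,r]^N.\tag{10}$$
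The claim is trivial for a single variable. For $T=\max\{T_1,T_2\}$, take $f_T=\mu(f_{T_1},f_{T_2})$, and precompose the maps $\iota_i$ of $T_1$ with $u^{-1}$ and those of $T_2$ with $v^{-1}$. This works because increasing maps commute with $\max$ and $\min$. For a minimum, use $-\mu(-x,-y)$ in the same way.

Next we build ramps. Apply (10) to $T=\min\{\max\{t_1,t_2\},t_3\}$, and put $I_0\triangleq\iota_1((-r,r))$. Given $x_1<x_2$ in $I_0$, fix $t_2=\iota_1^{-1}(x_1)$ and $t_3=t_2+\eta$, with $\eta>0$ small. The network
$$x\mapsto f_T(x,\iota_2(t_2),\iota_3(t_3))-t_2$$
is non-decreasing on $I_0$. There it equals $0$ for $x\le x_1$ and $\eta$ for $x\ge x_2$. For $0<\ell\le r$, take $\eta=\xi^{-n}(\ell)$ with $n$ large, and compose with $\xi^n$ and an isometry. Thus, whenever $|y_1-y_2|\le r$, some network is monotone on $I_0$ and equals $y_1$ to the left of $x_1$ and $y_2$ to the right of $x_2$ in $I_0$.

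Let $I=I_0\cap(-r/2,r/2)$, let $K\subset I^m$ be compact, let $F:K\to I$ be continuous, and let $\epsilon>0$. Cover $K$ by finitely many closed boxes $B_j$. Choose them so that each lies in the interior of a closed box $B_j^+\subset I^m$, with $|F-c_j|<\epsilon$ on $K\cap B_j^+$ for some $c_j\in I$.

Apply (10) to $T=\max_j\min_{l\le2m}t_{j,l}$, where $l$ indexes the faces of a box. Into the input $(j,l)$ of $f_T$, feed a ramp in the coordinate normal to face $l$. Let it equal $\iota_{j,l}(c_j)$ on the inner side of that face of $B_j$, and $\iota_{j,l}(-r/2)$ on the outer side of that face of $B_j^+$. These two values differ by at most $r$, so the ramp exists.

By (10), the resulting network is a maximum of functions indexed by $j$. The $j$-th function equals $c_j$ on $B_j$, equals $-r/2$ on $I^m\setminus B_j^+$, and lies between these values elsewhere in $I^m$. The network is therefore within $\epsilon$ of $F$ on $K$. ∎

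*Proof of Theorem 3.* Each of the four classes contains the coordinates and constants and is closed under composition. Its defining property passes to uniform limits on a square in $I^2$, and it fails for some continuous $I$-valued function on that square. This proves necessity.

For sufficiency, note that $g_z(x)\triangleq g(z+x)-g(z)$ is a network whenever $g$ is one. Note also that some gate has a restriction to a plane parallel to two coordinate axes that depends on both variables. Indeed, suppose a gate has no such restriction and is non-constant on a line in direction $e_i$. Then changing any one other coordinate leaves its restriction to that line unchanged. Repeating this step shows that the gate depends only on $x_i$. Fix a restriction $g\in\mathcal N_2$ that depends on both variables.

**The $C^2$ case.** Lemma 2 with $I=\mathbb R$ gives $z$ such that $h=g_z$ satisfies (a) at $0$.

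Some gate has a gradient of $\ell^1$ norm $\theta>1$ at some point. Translate this point to the origin, and compose the translated gate with itself along a full tree of depth $n$. The gradient with respect to the leaves has $\ell^1$ norm $\theta^n$. Feed $x$ into the leaves whose partial derivatives have the sign contributing at least half of this norm, and feed $0$ into the others. The resulting gain $\lambda$ has $|\lambda|\ge\theta^n/2$. A gate that is not non-decreasing supplies a gain $\nu<0$. For large $n$, the gain $\nu\lambda^2$ is less than $-1$, which proves (b).

By Lemma 6 and Theorem 1, it remains to exclude flatness at $0$. Translations are affine in a flat chart $\chi$, so
$$\chi'(x+t)\chi'(0)=\chi'(x)\chi'(t)\qquad\text{for small }x,t.$$
Hence $\chi'(x)=\chi'(0)e^{\gamma x}$ near $0$, for some $\gamma$. Up to an affine change, $\chi$ therefore agrees near $0$ with $X(x)=x$ if $\gamma=0$, and with $X(x)=e^{\gamma x}$ otherwise. All translations are affine in the coordinate $X$. Applying flatness to each $f_z$ shows that $X\circ f\circ X^{-1}$ is locally affine, and thus affine, on $X(\mathbb R)$ for every $f\in\mathcal N_1$.

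Suppose $\gamma\ne0$. Affine self-maps of $(0,\infty)$ are non-decreasing, so every gate is non-decreasing in each variable. Suppose $\gamma=0$. Then every gate is affine along all lines in the directions $e_i$ and $e_i+e_j$, so its Hessian vanishes. Both conclusions contradict the hypothesis.

**The piecewise $C^2$ case.** Some gate has a gradient of $\ell^1$ norm greater than $1$ at an interior point of a cell. Translate this point to the origin, and feed $\pm x$ into each input according to the sign of the partial derivative. This gives $\xi$, based at $0$, with gain greater than $1$. The network $-\xi$ satisfies (b). We distinguish three cases.

*Case 1: $\partial_1g\,\partial_2g=0$ inside every cell of $g$.* Choose a point inside a cell where $\partial_1g\ne0$, such that the vertical line through it meets no vertex of the line arrangement. Follow this line in both directions. As in Lemma 2, $\partial_1g$ stays equal to a non-zero constant $c$ while the line remains in one cell.

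Suppose the line crosses an edge at $z$. The gradient at $z$ of the piece being left is $(c,0)$. The gradient of the next piece is parallel to an axis and has the same component along the edge, which is not vertical. So that gradient is either $(c,0)$ or $(0,c')$ with $c'\ne0$. In the second alternative, the edge is parallel to neither axis.

If the second alternative never occurs, then $\partial_1g\ne0$ wherever the vertical line is inside a cell. Argue in the same way for a horizontal line through a point where $\partial_2g\ne0$, chosen to meet the vertical line inside a cell. The two partial derivatives cannot both be non-zero at the intersection. So the second alternative occurs at some point $z$ on one of the two lines.

Near $z$, the function $g$ equals some $u(x)$ on one side of the edge and some $v(y)$ on the other. Both are $C^2$ with non-zero derivative, being the restriction of $g$ to the edge, parametrized by $x$ or by $y$. The difference $u(x)-v(y)$ vanishes on the edge and changes sign across it. Hence, near $z$, the function $g$ is $\max\{u(x),v(y)\}$ or $\min\{u(x),v(y)\}$. After translations and sign changes, Lemma 7 applies.

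Outside Case 1, there is $z$ inside a cell of $g$ such that $h=g_z$ satisfies (a) at $0$.

*Case 2: such a $z$ exists, and some gate has non-zero Hessian inside a cell.* Restricting that gate to a direction $e_i$ or $e_i+e_j$ gives $f$, based at $0$, with $f''(0)\ne0$. The gains of $f_t$, for small $t$, fill an interval. Equation (5) cannot hold: the network $-x$ would force $\gamma=0$, which contradicts $f''(0)\ne0$. By Lemma 5, the point $0$ is arithmetic. Theorem 2 now gives the local UAP, exactly as in the proof of Theorem 1.

*Case 3: such a $z$ exists, and all gates are piecewise affine.* The identities in this paragraph hold near the origin. We have $h=ax+by$, so $c(x+y)$ is a network for $c=|ab|$. A non-affine gate has two adjacent cells with different gradients. The difference of these gradients is normal to their common facet. Restricting the gate to a coordinate direction in which they differ gives a network $\phi$, vanishing at $0$, with one-sided slopes $s_+\ne s_-$ there.

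Translates of $\phi$ give the linear networks $s_+x$ and $s_-x$. Up to a common sign, $c(\phi(x)-s_-x)$ and $c(s_+x-s_-x)$ equal $k\max\{x,0\}$ and $kx$, where $k=c|s_+-s_-|$. Therefore
$$c\big(k\max\{c(x-y),0\}+kcy\big)=c^2k\max\{x,y\}$$
is a network, and Lemma 7 applies. ∎

### A.4 The Whole Line

*Proof of Theorem 4.* Assume the UAP on $\mathbb R$. Lemma 1 gives the three-point test. Approximating suitable affine maps gives attenuation and amplification.

Conversely, assume the three conditions. By Theorem 1, the UAP holds on some interval $I$. Let $K\subset\mathbb R^m$ be compact, and let $\mathcal E$ be the set of networks mapping $K$ into $I$. This set separates the points of $K$. Indeed, take a coordinate in which two given points differ, send its two values to $0$ and $1$ by interpolation, and then attenuate.

Let $G:K\to I$ be continuous. By the Stone–Weierstrass theorem, $G$ is a uniform limit of functions $P(e_1,\dots,e_N)$, with $P$ a polynomial and $e_i\in\mathcal E$. Once the error is small, $P$ maps the compact set $(e_1,\dots,e_N)(K)\subset I^N$ into $I$. So $P$ can be approximated by networks on that set. Hence $G$ is a uniform limit of networks.

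Given a continuous $F:K\to[-R,R]$ and $\epsilon>0$, take $f$ and $\gamma$ from the amplification condition. By the previous paragraph, $\gamma\circ F$ is a uniform limit of networks. So is $f\circ\gamma\circ F$, which is within $\epsilon$ of $F$.

Examples 2–4 show that the three conditions are independent. ∎

## Appendix B. Proofs of the Applications

*Proof of Corollary 1.* By Theorem 1 there is an arithmetic point, so Theorem 2 applies. Choose a non-degenerate compact interval $J\subset\Psi((-r,r))\cap\Phi((-r/4,r/4))$. The function $G(t)\triangleq\Phi^{-1}(F(\Psi\bullet t))$ is defined on the cube $\Psi^{-1}(J)^m$. It has bounded $C^s$ norm in case (i), and it is analytic near the cube in case (ii). Identify the cube with $[-1,1]^m$, at the cost of $2m$ arithmetic operations.

Apply de la Vallée Poussin means to the Chebyshev series of $G$, in each variable. This gives polynomials
$$P=\sum_{k\in\{0,\dots,N\}^m}c_k\,T_{k_1}(t_1)\cdots T_{k_m}(t_m),\qquad|c_k|\le2^m\|G\|_\infty,$$
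whose coefficients are continuous linear functionals of $G$. By the theorems of Jackson and Bernstein [6], the error is $O(N^{-s})$ in case (i), and $O(e^{-cN})$ for some $c>0$ in case (ii). In particular, $|P|\le r/2$ for large $N$.

Compute the Chebyshev polynomials by
$$T_{2j}=2T_jT_j-1,\qquad T_{2j+1}=2T_jT_{j+1}-T_1 .$$
Form the terms of $P$, and pad them with zeros to $2^\ell$ terms, with $\ell$ minimal. Average them along a binary tree, and then double the result $\ell$ times. This circuit has size $O(N^m)$ and depth $O(\log N)$, and all its nodes are bounded independently of $N$.

Theorem 2 converts it into a network of size $O(N^m(\log N+\log\epsilon^{-1}))$. Take $N\asymp\epsilon^{-1/s}$ in case (i), and $N\asymp\log\epsilon^{-1}$ in case (ii). The continuous dependence on $F$ follows from Theorem 2 (iii). ∎

*Proof of Corollary 2.* Translations belong to all four classes of Theorem 3. Negation belongs to all but the third. The Lipschitz constant of $\sigma(w\cdot x)$ for the maximum norm is $\|w\|_1\operatorname{Lip}(\sigma)$. The stated conditions therefore say exactly that $\mathscr G$ is contained in none of the four classes. ∎

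*Proof of Corollary 3.* By Theorem 1, the UAP holds on some interval $I$. Let $(z_i,y_i)_{i\le N}$ be the data, and fix $i\ne j$. Start with a coordinate function $e$ separating $z_i$ from $z_j$.

If $e$ takes more than two values on the inputs, compose it with a univariate network that fixes $e(z_i)$ and $e(z_j)$ and sends a third value to $e(z_i)$. This lowers the number of values. When two values remain, send them to distinct points of $I$.

The networks obtained for all pairs $i\ne j$ together map the inputs injectively into a power of $I$. By interpolation and the intermediate value theorem, there are $f\in\mathcal N_1$ and $y_i'\in I$ with $f(y_i')=y_i$ for all $i$. Fit the values $y_i'$ at the images of the inputs by Lemma 1, and compose with $f$. ∎

*Proof of Corollary 4.* Let $p$ be an arithmetic point, and let $g_1,\dots,g_N$ be the gates occurring in $A$, $L_{-2}$, $Q$, and $L_2$. Choose $R$ so that all arguments of these gates, when the four networks are evaluated at the base point, lie in the open ball of radius $R$.

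For each of the four networks $f$, let $\tilde f$ be the network obtained by substituting the perturbed gates. Since $\partial_2A(p,p)=1$, for small $\eta$ there is a constant $t_f$ such that $\tilde A(\tilde f,t_f)$ is based at $p$, with $t_f\to p$ as $\eta\to0$. The first and second derivatives of this network at the base point tend to those of $A(f,p)$.

Call the four networks $A(f,p)$, in the order listed, $h$, $u$, $f_1$, and $f_2$. They satisfy
$$\nabla h(p,p)=(1,1),\qquad u'(p)=-2,\qquad(f_1\circ f_2)''(p)-(f_2\circ f_1)''(p)=4 .$$
For small $\eta$, the perturbed networks therefore satisfy Theorem 1 (iii). ∎
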